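# Which Judge? The Exact Price of Judge Selection in LLM Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

An imperfect LLM judge reduces the number of human labels needed to certify that a model's failure rate is below a threshold. In practice the judge must first be chosen among many models and prompts, and that choice also consumes labels. We determine its exact first-order cost. Suppose we have $n$ human labels $Y$, abundant unlabelled verdicts, and $K=e^{\kappa n}$ candidate judges, one of which, $J$, has given true and false positive rates (TPR, FPR). The best worst-case power is that of a Gaussian test with per-label variance
$$V(\kappa)=\max\{\mathbb E\,\mathrm{Var}(Y\mid W):\ I(J;Y\mid W)\le\kappa\}.$$
We show three things. (1) A test with exact finite-sample Type-I error control attains this power without knowing the TPR and FPR. (2) No test does better, even an oracle that is told these rates. A single decoy judge removes the oracle's whole advantage. (3) The pool improves on human labels alone exactly when $\kappa<I(J;Y)$. If one candidate is perfect, certifying a margin $\Delta$ takes order $\sqrt{\log K}/\Delta$ labels, and we find the sharp constant. Choosing a judge on a validation set then takes at least $2\sqrt2$ times as many.

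## 1 Introduction

Certifying a language model means rejecting the hypothesis that its failure rate is at least a tolerance $\alpha$. Human labels are expensive, so evaluators supplement them with verdicts from an LLM judge. Feng et al. (2026) make this rigorous with Noisy Hypothesis Testing (Noisy HT), which estimates the judge's TPR and FPR on a small calibration set. They give a condition under which it beats Direct HT, the test that uses human labels only. They also identify an *Oracle Gap*: a test that is told the TPR and FPR is far more powerful than their practical tests.

Their analysis starts after a judge has been chosen. They propose their framework as a tool for making this choice, and advise protecting validity with a separate validation set or a Bonferroni correction. The choice can be very large. A prompt with 30 optional rubric items already defines $2^{30}$ judges. We therefore ask: *if a pool of $K$ judges contains a good one, how much of its value can a valid certification procedure recover?*

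The answer is an information-theoretic formula. In the hardest pools, all judges respond to a shared cue $W$ in the item, and only the good judge knows more. Each label reveals $I(J;Y\mid W)$ nats about which judge that is. While the total stays below $\log K$, the pool is worth no more than the cue. We prove that this is the only obstruction.

**Contributions.**

1. **A lower bound for every test.** No procedure has a smaller effective variance than $V(\kappa)$ in the worst case (Theorem 5.3). This holds for every $K\ge2$, with unlimited judge data and exact knowledge of the good judge's error rates.
2. **A matching valid test.** Pooled HT uses every label both for learning and for testing. It is valid at every sample size and attains the bound for all judge qualities at once (Theorems 5.1 and 5.2).
3. **Sharp rules for using a pool.** We determine when a pool beats Direct HT (Theorem 5.4), and prove that validation splits are strictly suboptimal (Theorem 5.5).

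## 2 Related Work

**Certification with one judge.** Prediction-powered inference (PPI) uses the judge as a control variate (Angelopoulos et al., 2023a,b). Chen et al. (2026) show that PPI++ is efficient for one binary judge, and that it dominates the Rogan–Gladen correction underlying Noisy HT. Feng et al. (2026) and Shen et al. (2026) use prior bounds on TPR and FPR to move towards the oracle. *The single-judge efficiency bound is the endpoint $V(0)$ of our curve.*

**Inference with many predictors.** Cowen-Breen et al. (2026) combine several predictors in PPI, and Li (2026) argues for calibrating a panel of judges instead of pruning it. Kania et al. (2026) find minimax testing rates with several black-box predictions in the Gaussian sequence model, where knowing each prediction's accuracy does help. Learned control variates go back to Bakhvalov (1959), whose approximate-then-sample argument already suggests the order $\sqrt{\log K}/\Delta$. Blanchet et al. (2023) give minimax rates for smooth classes. *We obtain the exact limiting power, which to our knowledge was not known for growing pools of this kind.*

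**Statistical and information-theoretic tools.** Our forecaster is built from the aggregating algorithm (Vovk, 1998) and exponentially weighted averaging (Kivinen and Warmuth, 1999). The usual square-loss regret bound corresponds to the variance $V(0)+\kappa/2$, which is not sharp. Weissman and Merhav (2003) connect expert prediction with rate-distortion theory. Our lower bound uses soft covering (Wyner, 1975; Hayashi, 2006; Cuff, 2013).

Sequentially updated predictors appear in Zrnic and Candès (2024), and predictable variance normalisation in Luedtke and van der Laan (2016). Our bets track a Gaussian rejection probability, as in Martinez-Taboada and Ramdas (2026). They run on the quadratic-variation clock of Bick (1995). *The new content is the formula for $V$ and the proof that upper and lower bounds meet at it.*

## 3 Certification Setting

Each item has a human label $Y\in\{0,1\}$, where $1$ means failure. It also has verdicts $X=(J_1,\dots,J_K)\in\{0,1\}^K$ from a pool of $K\ge2$ judges fixed in advance. An *instance* is any law of $(X,Y)$, so the judges may be arbitrarily dependent.

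We observe $n$ i.i.d. pairs $(X_t,Y_t)$, forming $\mathcal D_M$, and $N\ge n$ further independent copies of $X$, forming $\mathcal D_J$. With $R_M=\mathbb EY$ and fixed $\alpha,\zeta\in(0,1)$, we test
$$\mathcal H_0:R_M\ge\alpha\qquad\text{against}\qquad\mathcal H_1:R_M<\alpha .$$
Tests may be randomised. A test is **valid** if it rejects with probability at most $\zeta$ on every null instance.

Fix $0\le\mathrm{FPR}<\mathrm{TPR}\le1$. Let $P_r$ be the law of a pair $(J,Y)$ with $\mathbb EY=r$, $\Pr(J=1\mid Y=1)=\mathrm{TPR}$ and $\Pr(J=1\mid Y=0)=\mathrm{FPR}$. Let $\mathcal C_K(r)$ be the set of instances in which $(J_k,Y)\sim P_r$ for at least one $k$. The worst-case Type-II error at margin $\Delta$ is
$$P_e^{(II)}=\sup_{\mathcal C_K(\alpha-\Delta)}\Pr(\text{fail to reject }\mathcal H_0).$$

A sequence of tests is **oracle-valid** if its rejection probability is at most $\zeta+o(1)$ uniformly on $\mathcal C_K(\alpha)$. Such tests may depend on TPR, FPR and $\Delta$, and may behave arbitrarily on other instances. Every valid test is oracle-valid.

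Logarithms are natural unless marked otherwise, $\Phi$ is the standard normal distribution function, and $z_\zeta=\Phi^{-1}(\zeta)$.

## 4 Pooled Hypothesis Testing: Procedure

### 4.1 Reformulation as a Forecasting Problem

Take $n$ disjoint blocks of $b=\lfloor N/n\rfloor$ items from $\mathcal D_J$. Let $f_t:\{0,1\}^K\to[0,1]$ be built from the first $t-1$ labelled items, and let $\bar f_t$ be its average on block $t$. Define
$$D_t=\alpha-\big(Y_t-f_t(X_t)+\bar f_t\big).\tag{1}$$
Then $|D_t|\le2$, and $D_t$ has conditional mean $\alpha-R_M$ however $f_t$ was chosen. The power of our test depends on the total forecasting loss
$$L=\sum_{t=1}^n(Y_t-f_t(X_t))^2.$$

For a law $P$ of a binary pair $(J,Y)$ and $\kappa\ge0$, define
$$V(P,\kappa)=\max\big\{\mathbb E\,\mathrm{Var}(Y\mid W):\ I(J;Y\mid W)\le\kappa\big\},\qquad V(\kappa)=V(P_\alpha,\kappa).\tag{2}$$
The maximum is over finite-valued $W$ jointly distributed with $(J,Y)\sim P$.

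Call a pair $c\in\mathbb R^{\{0,1\}^2}$, $\lambda>0$ *admissible* if
$$\mathrm{Var}_Q(Y)\le\mathbb E_Q\,c(J,Y)+\lambda I_Q(J;Y)\quad\text{for every law }Q\text{ on }\{0,1\}^2.\tag{3}$$
Lemma A.1 shows that $V(P,\kappa)=\inf(\mathbb E_Pc+\lambda\kappa)$ over admissible pairs.

### 4.2 Judge Modelling

An admissible pair defines a *base forecaster*. At time $t$, give judge $k$ a weight proportional to $\exp(-\sum_{i<t}c(J_{ik},Y_i)/\lambda)$. On input $x$, let $\pi_j$ be the share of weight on judges with verdict $j$. Set
$$g(y)=-\lambda\log\sum_{j}\pi_je^{-c(j,y)/\lambda},\qquad\text{and predict }\min\{1,\sqrt{g(0)}\}.\tag{4}$$

There are at most $(n+1)^3$ empirical laws $\hat P$ of $n$ binary pairs. For each, include one base forecaster whose pair comes within $1/n$ of the infimum at $(\hat P,(\log K)/n)$.

Also include an *elimination forecaster*. It uses (4) with $\lambda=1/(4\log2)$, $c(y,y)=0$ and $c(1-y,y)=\infty$. It predicts $1/2$ once every judge has erred.

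Give the elimination forecaster prior weight $1/2$, and divide the rest equally. Multiply each prior weight by $\exp(-\tfrac12\cdot\text{past squared loss})$. Let $f_t$ be the resulting weighted average of the forecasts.

### 4.3 Judge Based Testing

The test has one parameter $\ell\in(1,n)$. Put $\varepsilon=\ell^{-1/4}$, $\gamma=\ell/n$ and
$$u(q,z)=\Phi\!\left(\frac{z+\sqrt{1+3\varepsilon}\;\Phi^{-1}((1-\varepsilon)\zeta)}{\sqrt{1+3\varepsilon-q}}\right).$$

> **Algorithm 1 (Pooled HT).** Start with $s_1=\ell^2$, $q_0=Z_0=0$ and capital $C_0=\zeta$. For $t=1,\dots,n$:
>
> 1. Set the stake $H_t=\min\{\partial_zu(q_{t-1},Z_{t-1}),\ \ell C_{t-1}/2\}$ if $q_{t-1}\le1+\varepsilon$. Otherwise set $H_t=0$.
> 2. Compute $D_t$ from (1), and put $\xi_t=D_t/\sqrt{s_t}$.
> 3. Update $C_t=C_{t-1}+H_t\xi_t$, $\ Z_t=Z_{t-1}+\xi_t$, $\ q_t=q_{t-1}+\xi_t^2$.
> 4. Update $s_{t+1}=(1-\gamma)s_t+\gamma(nD_t^2+\ell^2)$.
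>
> Reject $\mathcal H_0$ with probability $\min\{C_n,1\}$.

The moving scale $s_t$ is used because the variance of $D_t$ changes as the forecaster learns, and need not converge.

## 5 Pooled Hypothesis Testing: Guarantees

We let $n\to\infty$ in two regimes, with $h>0$ fixed.

- **Regime G (general judge).** Here $(\log K)/n\to\kappa\in[0,\infty)$, $V(\kappa)>0$ and $\sqrt n\,\Delta\to h$. Put $\delta=h/\sqrt{V(\kappa)}$ and $\ell=n^{1/4}$.
- **Regime P (perfect judge).** Here $\mathrm{TPR}=1$, $\mathrm{FPR}=0$, $d=\log_2K\to\infty$, $d=o(n)$ and $n\Delta/\sqrt d\to h$. Put $\delta=2h$ and $\ell=d^{1/4}$.

The condition $V(\kappa)>0$ fails only for a perfect judge with $\kappa=0$, which is why Regime P is needed.

### 5.1 Type-I and Type-II Error Guarantees

Both results are proved in Appendix B.

**Theorem 5.1.** *Pooled HT is valid for every $n$, $K$, $N\ge n$ and $\ell\in(1,n)$.*

**Theorem 5.2.** *In either regime, if $N\Delta^2\to\infty$, Pooled HT satisfies*
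$$\limsup P_e^{(II)}\le1-\Phi(z_\zeta+\delta).$$

**Implication: subexponential pools are free.** Suppose the good judge is imperfect and $\log K=o(n)$. Then Pooled HT has at least the limiting power of PPI++ run with that judge.

### 5.2 Pooled HT vs Oracle Testing

The main result is the converse, proved in Appendix C.

**Theorem 5.3.** *In either regime, and for any sequence $N$, every oracle-valid sequence of tests satisfies*
$$\liminf P_e^{(II)}\ge1-\Phi(z_\zeta+\delta).$$
*The bound holds even if the test is told the law of $X$.*

**Implication: one decoy closes the Oracle Gap.** With a single imperfect judge and $N/n\to\infty$, the oracle of Feng et al. has power tending to one at margin $h/\sqrt n$. Now give it two judges and tell it the exact rates of one, without saying which. Its worst-case power falls to that of a test that knows no rates. In our construction the two judges disagree on only an $O(n^{-1/2})$ fraction of items.

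**Implication: a square-root law.** Suppose one judge is perfect, verdicts are unlimited, $K\to\infty$ and $\Delta^2\log K\to0$. By Theorems 5.2 and 5.3, the number of labels necessary and sufficient for Type-II error $\beta\in(0,1-\zeta)$ is
$$n=(1+o(1))\,\frac{(z_{1-\zeta}+z_{1-\beta})\sqrt{\log_2K}}{2\Delta}.$$

### 5.3 Pooled HT vs Direct Hypothesis Testing

In Regime G, Direct HT has limiting power $\Phi(z_\zeta+h/\sigma)$, where $\sigma^2=\alpha(1-\alpha)$. Let $I_\alpha$ and $\rho$ be the mutual information and correlation of $(J,Y)\sim P_\alpha$. The next result is proved in Appendix A.

**Theorem 5.4.** *The function $V$ is continuous, concave and nondecreasing, with $V(0)=\sigma^2(1-\rho^2)$ and*
$$V(0)+\sigma^2\rho^2\min\{1,\kappa/I_\alpha\}\ \le\ V(\kappa)\ \le\ \min\{\sigma^2,\ V(0)+\kappa/2\}.\tag{5}$$
*Moreover, $V(\kappa)<\sigma^2$ if and only if $\kappa<I_\alpha$.*

**Implication: when to adopt a pool.** A gain over Direct HT can be guaranteed exactly when the pool has fewer than $I_\alpha$ nats per human label. The generic bound $V(0)+\kappa/2$ can miss this threshold by an unbounded factor. For a perfect judge it shows a gain only for $\kappa<2\alpha(1-\alpha)$, whereas $I_\alpha\sim\alpha\log(1/\alpha)$ as $\alpha\to0$.

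### 5.4 Pooled HT vs Validation Splits

Fix $\tau\in(0,1)$. A *$\tau$-split test* chooses one judge, by any rule, from the first $\lfloor\tau n\rfloor$ labelled items. It then applies any valid single-judge test to that judge, using the remaining labelled items and $\mathcal D_J$. The next result is proved in Appendix D.

**Theorem 5.5.** *Every sequence of $\tau$-split tests has $\liminf P_e^{(II)}\ge1-\Phi(z_\zeta+\delta_\tau)$, where*
$$\delta_\tau=h\sqrt{\frac{1-\tau}{V(\kappa/\tau)}}\ \text{ in Regime G with }\kappa>0,\qquad\delta_\tau=h\sqrt{2\tau(1-\tau)}\ \text{ in Regime P}.$$
*In Regime G, if $\kappa\ge\rho^2I_\alpha/4$, then $\delta_\tau\le h/\sigma$ for every $\tau$.*

**Implication: the usual safeguards waste labels.** A split loses its guaranteed gain at less than or equal to a quarter of the optimal threshold $I_\alpha$. In Regime P, $\delta_\tau\le\delta/(2\sqrt2)$, so a split needs at least $2\sqrt2$ times as many labels. Bonferroni correction can do worse. On $K\to\infty$ copies of one imperfect judge, its power at margin $h/\sqrt n$ tends to zero (Appendix D).

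## 6 Worked Example

Take $\alpha=0.25$, $\mathrm{TPR}=0.9$ and $\mathrm{FPR}=0.1$. Then $\sigma^2=0.1875$, $V(0)\approx0.0804$, $\rho^2=4/7$ and $I_\alpha\approx0.412$ bits. The table evaluates (5) and Theorem 5.5. Its entries are limiting variances, which are proportional to the number of labels needed.

| $(\log_2K)/n$ | Optimal variance $V(\kappa)$ | Any validation split |
|---|---|---|
| 0.05 | between 0.093 and 0.098 | at least 0.175 |
| 0.10 | between 0.106 and 0.116 | no gain over Direct HT |
| 0.20 | between 0.132 and 0.150 | no gain over Direct HT |
| 0.413 or more | 0.1875 | no gain over Direct HT |

Noisy HT, when handed the good judge, has limiting variance $0.09/0.8^2\approx0.141$. Pooled HT improves on this even when the good judge is hidden among $2^{0.17n}$ candidates.

## 7 Conclusion

In the worst case, a pool containing a good judge is worth one predictor with residual variance $V((\log K)/n)$. A finite-sample valid test recovers this value. Neither more verdicts nor knowledge of the good judge's error rates can increase it.

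**Limitations.** The power results are asymptotic and worst-case, and structured pools may be easier. Pooled HT is designed to establish the limit. It evaluates all $K$ judges, its error terms vanish slowly, and we have not tested it empirically. We do not treat actively chosen labels, or the non-Gaussian case of a perfect judge in a pool of bounded size.

# Appendix

## A The Variance Function and the Forecaster

### A.1 Duality

**Lemma A.1.** *The maximum in (2) is attained. The function $V(P,\kappa)$ is jointly concave and upper semicontinuous. It is nondecreasing and continuous in $\kappa$, and equals $\inf(\mathbb E_Pc+\lambda\kappa)$ over admissible pairs.*

*Proof.* Let $\mathcal G$ be the convex hull of the points $(Q,I_Q(J;Y),\mathrm{Var}_QY)$, as $Q$ ranges over laws on $\{0,1\}^2$. This set is compact. Choosing $W$ amounts to writing $P$ as a finite mixture, so
$$V(P,\kappa)=\max\{v:(P,i,v)\in\mathcal G,\ i\le\kappa\}.$$
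The choice $W=J$ is always feasible. Compactness gives attainment and upper semicontinuity, and convexity gives concavity. Monotonicity is clear. Continuity in $\kappa$ follows from concavity when $\kappa>0$, and from monotonicity and upper semicontinuity at $0$.

A finite upper semicontinuous concave function on a closed convex set is the infimum of its affine majorants. Since $Q$ has total mass one, each majorant has the form $\mathbb E_Qc+\lambda\kappa$. Letting $\kappa\to\infty$ shows that $\lambda\ge0$. Increasing $\lambda$ slightly, we may restrict to $\lambda>0$.

Evaluating a majorant at $(Q,I_Q(J;Y))$, where a constant $W$ is feasible, gives (3). Conversely, applying (3) conditionally on $W$ shows that each admissible pair gives a majorant. ∎

### A.2 Proof of Theorem 5.4

For any feasible $W$, the law of total variance and Pinsker's inequality give
$$\mathbb E\,\mathrm{Var}(Y\mid W)=\mathbb E\,\mathrm{Var}(Y\mid W,J)+\mathbb E\big(\mathbb E[Y\mid W,J]-\mathbb E[Y\mid W]\big)^2\le\mathbb E\,\mathrm{Var}(Y\mid J)+\frac\kappa2 .$$
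Taking $W=J$ shows that $V(0)=\mathbb E\,\mathrm{Var}(Y\mid J)$. This equals $\sigma^2(1-\rho^2)$ because $J$ is binary.

Always $V\le\sigma^2$, and a constant $W$ gives equality when $\kappa\ge I_\alpha$. Concavity then gives the lower bound in (5).

If $V(\kappa)=\sigma^2$, then $\mathbb E[Y\mid W]$ is constant for a maximiser $W$. So $W$ is independent of $Y$, and $\kappa\ge I(J;Y\mid W)=I(J,W;Y)\ge I_\alpha$. ∎

### A.3 The Forecasting Bound

**Lemma A.2.** *Let $\hat P_k$ be the empirical law of $(J_{tk},Y_t)_{t\le n}$. On every data sequence,*
$$L\le n\min_kV\big(\hat P_k,(\log K)/n\big)+6\log(n+1)+3.$$
*If some judge makes no error, then also $L\le\frac14\log_2K+2$.*

*Proof.* Fix a base forecaster and a round. For $r\in[0,1]$, let $Q$ have $Q(Y=1)=r$ and $Q(j\mid y)=\pi_je^{(g(y)-c(j,y))/\lambda}$. Then
$$rg(1)+(1-r)g(0)=\mathbb E_Qc+\lambda\sum_yQ(y)\,\mathrm{KL}\big(Q(\cdot\mid y)\,\|\,\pi\big)\ge\mathbb E_Qc+\lambda I_Q(J;Y)\ge r(1-r).\tag{6}$$
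In particular $g\ge0$, so the prediction $p$ is well defined and $p^2\le g(0)$.

We claim that $(1-p)^2\le g(1)$. If $0<p<1$, then $g(0)=p^2$, and the claim is (6) at $r=p$. If $p=0$, divide (6) by $r$ and let $r\downarrow0$. If $p=1$, the claim is trivial.

Thus the loss in round $t$ is at most $g_t(Y_t)$. These terms telescope. For every $k$,
$$\sum_tg_t(Y_t)=-\lambda\log\Big(\frac1K\sum_{k'}e^{-\sum_tc(J_{tk'},Y_t)/\lambda}\Big)\le n\,\mathbb E_{\hat P_k}c+\lambda\log K.$$
The forecaster attached to $\hat P_k$ therefore loses at most $nV(\hat P_k,(\log K)/n)+1$.

For the elimination forecaster, $g(y)=\frac14\log_2(1/\pi_y)$. The left side of (6) is then at least $\frac14\mathrm{ent}(r)$, where $\mathrm{ent}$ is binary entropy in bits. Also $\mathrm{ent}(r)\ge4r(1-r)$. Indeed, $1-\mathrm{ent}(r)$ is a power series in $(2r-1)^2$ with no constant term and nonnegative coefficients summing to one. The same argument now bounds its loss by $\frac14\log_2K$ when some judge never errs.

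Finally, $p\mapsto e^{-(y-p)^2/2}$ is concave on $[0,1]$. By Jensen's inequality and telescoping, $L$ exceeds the loss of a forecaster of prior weight $w$ by at most $2\log(1/w)$. Both bounds follow. ∎

## B Pooled Hypothesis Testing

Let $\mathcal F_t$ be generated by the first $t$ labelled items and the first $t$ blocks. Then $f_t$, $s_t$ and $H_t$ are $\mathcal F_{t-1}$-measurable. Since $s_t\ge\ell^2$, we have $|\xi_t|\le2/\ell$.

### B.1 Proof of Theorem 5.1

By induction, $0\le H_t\le\ell C_{t-1}/2$ and $C_t\ge0$. Under the null,
$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]=(\alpha-R_M)/\sqrt{s_t}\le0.$$
So $C_t$ is a nonnegative supermartingale, and the rejection probability is at most $\mathbb EC_n\le\zeta$. ∎

### B.2 Proof of Theorem 5.2

Take any sequence of instances in $\mathcal C_K(\alpha-\Delta)$. Put $B=nV(\kappa)$ in Regime G and $B=d/4$ in Regime P. In both regimes,
$$B\to\infty,\quad B=O(n),\quad\ell\asymp B^{1/4},\quad n\Delta/\sqrt B\to\delta,\quad L\le(1+o_P(1))B,\quad\mathbb EL=O(B).$$
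In Regime P the last two statements are immediate from Lemma A.2. In Regime G they follow from that lemma, the convergence $\hat P_k\to P_\alpha$ for the good judge, upper semicontinuity, and $L\le n$. Note also that $n\Delta^2=O(1)$.

**Step 1: the sum $T=\sum_tD_t^2$.** Write $a_t=(Y_t-f_t(X_t))^2$. Block $t$ is independent of labelled item $t$, so
$$\mathbb E[D_t^2-a_t\mid\mathcal F_{t-1}]\le\Delta^2+1/(4b).$$
These bounds sum to $O(1)+O(n^2/N)=o(B)$, so $\mathbb ET=O(B)$. Since $(D_t^2-a_t)^2\le4(D_t^2+a_t)$, the martingale part of $T-L$ has variance $O(B)$. Hence
$$T\le(1+o_P(1))B.$$

**Step 2: the clock and the drift.** The recursion for $s_t$ gives
$$s_{t+1}/s_t\ge(1-\gamma)(1+\ell\xi_t^2),\qquad s_{n+1}\le\ell^2+\ell T.$$
Take logarithms and sum. Using $\log(1+x)\ge x/(1+x)$ and $\ell\xi_t^2\le4/\ell$, we get
$$q_n\le\Big(1+\frac4\ell\Big)\Big(\frac1{1-\gamma}+\frac{\log(1+T/\ell)}{\ell}\Big).$$
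Since $\gamma=O(\ell^{-3})$, the right side is $1+O((\log\ell)/\ell)$ when $T\le2B$.

Summing the recursion and using $s_{n+1}\ge s_1$ gives $\frac1n\sum_{t\le n}s_t\le T+\ell^2$. By Jensen's inequality,
$$A:=\Delta\sum_ts_t^{-1/2}\ge\frac{n\Delta}{\sqrt{T+\ell^2}}\ge\delta-o_P(1).$$
Fix $\delta'<\delta$. The event $E=\{q_n\le1+\varepsilon/2,\ A\ge\delta'\}$ has probability tending to one.

**Step 3: a deterministic expansion.** We have $\partial_qu=-\frac12\partial_z^2u$. For $q\le1+2\varepsilon$ and $i\le4$, we also have $|\partial_z^iu|=O(\varepsilon^{-i/2})$. Take $\ell$ large enough that $4/\ell^2\le\varepsilon$. For $q\le1+\varepsilon$ and $|\xi|\le2/\ell$, Taylor's theorem gives
$$u(q+\xi^2,z+\xi)-u(q,z)=\partial_zu(q,z)\,\xi+O(\varepsilon^{-3/2}|\xi|^3).$$
Now take any increments bounded by $2/\ell$, with partial sums $Z_i$ and sums of squares $q_i$. For any $z$ and any $t$ with $q_{t-1}\le1+\varepsilon$, summing gives
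$$u(q_t,z+Z_t)=u(0,z)+\sum_{i\le t}\partial_zu(q_{i-1},z+Z_{i-1})\,\xi_i+O(\ell^{-5/8}),\tag{7}$$
with an absolute implied constant.

**Step 4: on $E$ the cap on the stake never binds.** Suppose it has not bound up to time $t$. Since $u(0,0)=(1-\varepsilon)\zeta$, equation (7) gives, for large $\ell$,
$$C_t\ge u(q_t,Z_t)+\varepsilon\zeta/2.$$
The next cap is then at least $\zeta\ell^{3/4}/4$. This exceeds $\partial_zu\le\ell^{1/8}$. By induction, $\min\{C_n,1\}\ge u(q_n,Z_n)$ on $E$.

**Step 5: removing the drift.** The variables $\xi'_t=\xi_t-\Delta/\sqrt{s_t}$ are martingale differences. They are bounded by $2/\ell$, since $D_t-\Delta$ is (1) with $R_M$ in place of $\alpha$. Define $Z'_t$ and $q'_t$ from them, so that $Z_n=Z_n'+A$.

The triangle inequality gives $|\sqrt{q_n'}-\sqrt{q_n}|\le\sqrt n\,\Delta/\ell=O(1/\ell)$. So on $E$, for large $\ell$, we have $q'_n\le1+\varepsilon$ and
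$$u(q_n,Z_n)\ge u(q_n',\delta'+Z_n')-O(\ell^{-3/4}).$$

Let $\nu$ be the first $t$ with $q_t'>1+\varepsilon$, or $n$ if there is none. Then $\nu=n$ on $E$. Apply (7) to $\xi'$ at time $\nu$ with $z=\delta'$. The stopped sum has mean zero, and $0\le u\le1$. Therefore
$$\Pr(\text{reject})\ge\mathbb E\,u(q'_\nu,\delta'+Z'_\nu)-\Pr(E^c)-o(1)=u(0,\delta')-o(1)\to\Phi(z_\zeta+\delta').$$
Let $\delta'\uparrow\delta$. ∎

## C The Lower Bound

### C.1 Two Standard Lemmas

**Lemma C.1.** *Let $F_n$ and $G_n=(1+\psi_n)F_n$ be laws on finite sets. Suppose $\max|\psi_n|\to0$ and $\limsup m_n\mathbb E_{F_n}\psi_n^2\le\delta_0^2$. For tests of either law against the other from $m_n$ i.i.d. samples, size at most $\zeta+o(1)$ implies power at most $\Phi(z_\zeta+\delta_0)+o(1)$.*

*Proof.* Pass to a subsequence on which $m_n\mathbb E\psi_n^2\to a^2\le\delta_0^2$. Expand $\log(1+\psi)$ and apply Lindeberg's theorem. The log-likelihood ratio converges to $\mathcal N(-a^2/2,a^2)$ under $F_n$ and to $\mathcal N(a^2/2,a^2)$ under $G_n$. If $a>0$, the Neyman–Pearson lemma gives the claim. If $a=0$, the total variation distance between the sample laws tends to zero. ∎

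Given a law $P$ of $(W,J,Y)$, define the *planted experiment* with $M$ judges and $m$ items as follows.

1. Draw $k$ uniformly from $\{1,\dots,M\}$.
2. For each item independently, draw $W$, and then draw $M$ verdicts independently from $P(J\mid W)$.
3. Draw its label from $P(Y\mid W,J=J_k)$.

Everything except $k$ is observed. The *reference experiment* instead draws each label from $P(Y\mid W)$. For i.i.d. triples from $P$, put
$$\iota=\sum_{t\le m}\log\frac{P(Y_t\mid W_t,J_t)}{P(Y_t\mid W_t)}.$$

**Lemma C.2 (soft covering).** *Suppose that, along a sequence, there are $\theta$ with $\Pr(\iota>\theta)\to0$ and $e^\theta/M\to0$. Then (a) the total variation distance between the two experiments tends to zero, and (b) every estimator of $k$ is correct with probability tending to zero.*

*Proof.* Take expectations in the reference experiment. Let $\Lambda_k$ be the likelihood ratio for planting judge $k$, and put $\Lambda_k'=\Lambda_k\mathbf 1\{\Lambda_k\le e^\theta\}$. Given all cues and labels, the $\Lambda_k$ are i.i.d. with mean one. Also $\mathbb E(\Lambda'_k)^2\le e^\theta$ and $\mathbb E(\Lambda_k-\Lambda_k')=\Pr(\iota>\theta)$.

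Centre $\Lambda_k'$ and $\Lambda_k-\Lambda_k'$ at their conditional means. Cauchy–Schwarz for the first and the triangle inequality for the second give
$$\mathbb E\Big|\frac1M\sum_k\Lambda_k-1\Big|\le\sqrt{e^\theta/M}+2\Pr(\iota>\theta).$$
This proves (a). An estimator $\hat k$ is correct with probability
$$\frac1M\sum_k\mathbb E\big[\Lambda_k\mathbf 1\{\hat k=k\}\big]\le e^\theta/M+\Pr(\iota>\theta),$$
which proves (b). ∎

Call a sequence of laws *hidden* if conclusion (a) holds with $m=n$ and $M=\lfloor K/2\rfloor$. A law in which $J$ is a function of $W$ is hidden, because the two experiments then coincide.

### C.2 Reduction to the Cue

**Lemma C.3.** *Let $P^0,P^1$ be hidden sequences of laws of $(W,J,Y)$ such that:*

- *they have the same $W$-marginal;*
- *their $(J,Y)$-marginals are $P_\alpha$ and $P_{\alpha-\Delta}$ respectively;*
- *their $(W,Y)$-marginals satisfy Lemma C.1 with $m_n=n$ and constant $\delta_0$.*

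*Then every oracle-valid sequence of tests has $\liminf P_e^{(II)}\ge1-\Phi(z_\zeta+\delta_0)$.*

*Proof.* Form two groups of $M=\lfloor K/2\rfloor$ judges, adding a constant judge if $K$ is odd. Given $W$, let all verdicts be independent, with those in group $i$ drawn from $P^i(J\mid W)$. For judge $k$ in group $i$, define the instance $\mu^{i,k}$ by drawing $Y$ from $P^i(Y\mid W,J=J_k)$.

Then $\mu^{0,k}\in\mathcal C_K(\alpha)$ and $\mu^{1,k}\in\mathcal C_K(\alpha-\Delta)$. All these instances have the same law of $X$, so $\mathcal D_J$ carries no information about $(i,k)$.

Reveal the cues to the test, and average the data law over $k$ in group $i$. Since $P^i$ is hidden, this average is within $o(1)$ in total variation of the law in which labels are drawn from $P^i(Y\mid W)$. The other group does not affect this distance, because it is generated from the cues alone.

In these two reference laws, the pairs $(W_t,Y_t)$ are i.i.d. from $P^i$. Everything else is generated by a kernel that does not depend on $i$. The test thus induces a randomised test between the two $(W,Y)$-marginals, with size at most $\zeta+o(1)$. By Lemma C.1, its average power over the instances $\mu^{1,k}$ is at most $\Phi(z_\zeta+\delta_0)+o(1)$. ∎

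### C.3 Proof of Theorem 5.3

We use two operations.

*Tilting by $\Delta$ given $W$.* Let $v=\mathbb E\,\mathrm{Var}(Y\mid W)>|\Delta|$. Multiply the joint law by $1+\psi$, where $\psi=-\Delta(Y-\mathbb E[Y\mid W])/v$. This preserves the law of $W$ and lowers $\mathbb EY$ by $\Delta$. Moreover,
$$|\psi|\le|\Delta|/v,\qquad\mathbb E\psi^2=\Delta^2/v.\tag{8}$$

*Repairing.* Suppose a verdict has true and false positive rates within $O(\Delta)$ of TPR and FPR. A maximal coupling given $Y$ changes it with probability $O(\Delta)$ and makes both rates exact.

**Case 1: Regime G with $\kappa>0$.** Fix $0<\kappa'<\kappa''<\kappa$. Let $P^0$ attain $V(\kappa')$, which is positive by (5). Obtain $P^1$ by tilting by $\Delta$ given $W$ and then repairing $J$. The marginal conditions of Lemma C.3 hold, and (8) gives $\delta_0^2=h^2/V(\kappa')$.

We have $P^1\to P^0$ on a fixed finite set. So under either law, $\mathbb E\iota=nI(J;Y\mid W)\le n(\kappa'+o(1))$. Also $\mathrm{Var}\,\iota=O(n)$, because $p\log^2p$ is bounded on $[0,1]$. By Chebyshev's inequality, Lemma C.2 applies with $\theta=n\kappa''$, so both laws are hidden. Apply Lemma C.3 and let $\kappa'\uparrow\kappa$.

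**Case 2: Regime G with $\kappa=0$.** Let $F=P_\alpha$ be the law of a pair $(A,Y)$. Let $G$ be its tilt by $\Delta$ given $A$, for which $v=V(0)$. Under $G$, repair $A$ to obtain $A'$, and let $P^1$ be the law of $(A,A',Y)$.

Put $e(a,y)=P^1(a,1-a,y)$. This is $O(\Delta)$, and it vanishes wherever $F(a,y)=0$. So for large $n$ we may define a law by
$$P^0(a,1-a,y)=e(a,y),\qquad P^0(a,a,y)=F(a,y)-e(a,y).$$

Take $W=(A,A')$, with $J=A$ under $P^0$ and $J=A'$ under $P^1$. Both laws are hidden, and their $(J,Y)$-marginals are as required. They agree on the cells with $A\ne A'$ and have the same $A$-marginal. Hence they have the same $W$-marginal.

Their likelihood ratio on $(W,Y)$ is $1+\psi$, where $\max|\psi|=O(\Delta)$ and
$$\mathbb E_{P^0}\psi^2=\sum_{F(a,y)>0}\frac{(G(a,y)-F(a,y))^2}{F(a,y)-e(a,y)}=(1+o(1))\frac{\Delta^2}{V(0)}.$$
Lemma C.3 therefore applies with $\delta_0=\delta$.

**Case 3: Regime P.** Fix $\eta\in(0,1)$ and put $\omega=(1-\eta)d/n$, which tends to zero. Let $W$ take the values $*,1,0$ with probabilities $\omega$, $\alpha-\omega/2$ and $1-\alpha-\omega/2$. Under $P^0$, let $Y$ be a fair coin when $W=*$, and let $Y=W$ otherwise. Set $J=Y$, and let $P^1$ be the tilt by $\Delta$ given $W$.

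Here $v=\omega/4$. By (8),
$$\max|\psi|=O(d^{-1/2}),\qquad n\,\mathbb E\psi^2\to4h^2/(1-\eta).$$
Under either law, each item with $W=*$ contributes $\log2+o(1)$ to $\iota$, and other items contribute zero. The number of such items is binomial with mean $(1-\eta)d\to\infty$. So Lemma C.2 applies with $\theta=(1-\eta/2)\log K$. Apply Lemma C.3 and let $\eta\downarrow0$. ∎

## D Validation Splits: Proof of Theorem 5.5

Put $n_1=\lfloor\tau n\rfloor$. In Regime G, take $P^1$ from Case 1, now with $0<\kappa'<\kappa''<\kappa/\tau$ and $\theta=n_1\kappa''$. In Regime P, take $P^1$ from Case 3, now with $\omega=(1-\eta)d/n_1$.

Run the planted experiment for $P^1$ with $M=K$. Each value of $k$ gives an instance in $\mathcal C_K(\alpha-\Delta)$. The estimates of Section C.3 verify Lemma C.2 with $m=n_1$. So the selected judge differs from the planted one with probability tending to one.

Condition on $k$ and on a validation set for which this happens. The second stage then sees i.i.d. pairs $(J',Y)$ in which $J'$ is independent of $Y$ given $W$. Put $v'=\mathbb E\,\mathrm{Var}(Y\mid J')$.

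- In Regime G, $v'\ge\mathbb E\,\mathrm{Var}(Y\mid W,J')=\mathbb E\,\mathrm{Var}(Y\mid W)\to V(\kappa')$.
- In Regime P, both off-diagonal cells of $(J',Y)$ have mass $(1+o(1))\omega/4$. The diagonal cells tend to $\alpha$ and $1-\alpha$. Hence $v'=(1+o(1))\omega/2$.

In both regimes $\Delta/v'\to0$. Tilting by $-\Delta$ given $J'$ produces a single-judge null instance with the same law of verdicts. The second-stage test is valid on that instance. By (8) and Lemma C.1, its power is at most $\Phi(z_\zeta+\delta_0)+o(1)$, where
$$\delta_0^2=\frac{(1-\tau)h^2}{V(\kappa')}\ \text{ in Regime G},\qquad\delta_0^2=\frac{2\tau(1-\tau)h^2}{1-\eta}\ \text{ in Regime P}.$$
Let $\kappa'\uparrow\kappa/\tau$ or $\eta\downarrow0$ to obtain $\delta_\tau$.

Now suppose $\kappa\ge\rho^2I_\alpha/4$. By (5), either $V(\kappa/\tau)=\sigma^2$, or
$$V(\kappa/\tau)/\sigma^2\ge1-\rho^2+\rho^4/(4\tau)\ge1-\tau,$$
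where the last step is the AM–GM inequality. In both cases $\delta_\tau\le h/\sigma$. ∎

**Bonferroni correction.** Suppose a non-randomised single-judge test of level $\zeta/K$ is applied to each of $K$ identical copies of an imperfect judge. The combined procedure is a single test of level $\zeta/K\to0$. Tilt by $-\Delta$ given the judge, and apply Lemma C.1 at arbitrarily small fixed levels. This shows that the power at margin $h/\sqrt n$ tends to zero.
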